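\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\nn}{\mathbf n}

\title{Source-Free Heat-Ball Identities for Fokker--Planck Equations:\\
Exact Sampling, Optimal Weights, and Stable Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat-ball identities evaluate a Fokker--Planck density from local information.
In the framework of Bai, Du, Lai and Jia the drift enters through a source
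integral that contains the unknown, and a uniform variance bound for the
resulting walks was left open.

We remove the source. For every bounded measurable drift, every continuous weak
solution satisfies $u(z_0)=\E[Wu(Z)]$. Here $Z$ has exactly Watson's
Beta--Gamma law, and the weight $W$ uses on average at most three values of the
drift, all in the same heat ball. For a drift bounded by $A$ and a ball of time
depth $T$ in dimension $d$, we prove $\log\E W^2\le C(A\sqrt{dT}+A^2T)$. With
moderate averaging at each step, the same bound holds for an entire walk of
duration $T$, uniformly over domains, stopping rules and adaptively chosen small
radii. Both exponents are optimal up to a constant when $A^2T\lesssim d$. An
arbitrary linear drift can be added, and the diffusion matrix may be degenerate,
so kinetic equations are included.
\end{abstract}

\noindent\textbf{Keywords}: Fokker--Planck equation, Heat-ball identity, Exact
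sampling, Measurable drift, Grid-free Monte Carlo

%==========================================================
\section{Introduction}\label{sec:intro}

A diffusion model with a nonlinear or learned forward drift has no explicit
marginal density. One would like to compute that density at a single point,
without a grid and from values of the drift alone. After a time change it solves
\begin{equation}\label{eq:fp0}
 \partial_\tau u=\Delta u-\nabla\cdot(fu).
\end{equation}
For $f=0$, Watson's formula \cite{Watson} reads $u(z_0)=\E u(Z)$, where $Z$ is a
random point of a heat ball anchored at $z_0=(x_0,\tau_0)$. It can be applied
again at $Z$, and so on until the initial or boundary data are reached.

Bai, Du, Lai and Jia \cite{BDLJ} treat general $f$. Their mean-value hierarchy
\cite[Theorem~3.2]{BDLJ} writes a positive $C^{2,1}$ solution, and quantities
derived from it, as a Watson mean plus a source integral. Their Beta--Gamma
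factorization \cite[Theorem~4.1]{BDLJ} samples both terms exactly. The source
integral, however, is an obstacle to recursion. For the direct signed walk with
radius $r$ they predict a second moment of order $\exp(C\tau_0/r)$, and they
observe weights with standard deviations of $10^{12}$ and more. They propose a
correction for Lipschitz drifts and leave a uniform second-moment theorem open
\cite[Section~8]{BDLJ}. Mean-value formulas without a source are known for
variable coefficients \cite{FG,MPP}, but their domains and kernels are built from
the unknown fundamental solution.

We prove a source-free identity on the same heat ball and with the same sampling
law. Let $f$ be measurable with $|f|\le A$, and put
\[
 \Theta(t):=A\sqrt{dt}+A^2t .
\]
On a ball of any time depth $T=r^2/(4\pi)$ we construct a weight $W$, from at
most three values of $f$ on average, such that every continuous weak solution
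satisfies
\begin{equation}\label{eq:intro1}
 u(z_0)=\E[W\,u(Z)],\qquad \|W-1\|_{L^2}\le e^{C\Theta(T)}-1,
\end{equation}
with an absolute constant $C$ (Theorem~\ref{thm:main}). The identity is stable
under iteration. Let a walk use arbitrary adapted depths below $c/(dA^2)$, and
average $m$ copies of the weight at each step. Then the product $\Pi_\nu$ of the
weights up to any stopping time $\nu$ obeys
\begin{equation}\label{eq:intro2}
 \E\,\Pi_\nu^2\le\exp\bigl(C\Theta(\tau_0)+CdA^2\tau_0/m\bigr),
\end{equation}
whatever the domain and the number of steps (Theorem~\ref{thm:walk}). The bound
is uniform already for $m=1$, and the last term is absorbed once
$m\ge A\sqrt{d\tau_0}$. For $A^2t\lesssim d$, no choice of weights improves the
order $\Theta(t)$ in either estimate. We prove \eqref{eq:intro1} and
\eqref{eq:intro2} for a larger class of equations, with an additional linear
drift and a possibly degenerate diffusion matrix.

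The weight comes from cutting off a randomized parametrix series with the profile
that produces Watson's kernel. The usual $L^1$ bound on this series gives an
exponent of order $dA^2T$. We obtain $\sqrt d$ in place of $d$ by sampling in the
square root of time and separating each bridge increment from its conditional
mean. For the walk, the weights do not have mean one, and multiplying one-step
bounds would again give $\exp(C\tau_0/r)$. Instead, an exact energy inequality
compares the squared weight with the equation for the drift $2f$.

The results are analytical, and we report no experiments. The weights may be
negative, and our walk differs from the corrected walk proposed in \cite{BDLJ}.
Section~\ref{sec:setup} fixes the setting.
Sections~\ref{sec:identity}--\ref{sec:error} contain the identity, the sampler and
the error analysis, and Section~\ref{sec:walks} treats walks.

\paragraph{Other related work.}
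Grid-free walks for the heat equation are developed in \cite{DH,Bao,Zhou}. For
elliptic equations with lower-order terms or variable coefficients see
\cite{ENS,Sawhney,KK}. For linear drift, mean-value formulas on Gaussian level
sets are classical \cite{GL}, and walks on such sets appear in \cite{Levelset}.
We therefore claim no novelty for the case $f=0$. Randomized parametrix series,
and singular time densities that make their variance finite, come from
\cite{BK,AK}. Blanchet, Jin and Liu \cite{BJL} combine a Gaussian bridge with a
geometric random order, as we do. They obtain exact samplers on $\R^d$ for
uniformly elliptic diffusions with $C^1_b$ coefficients, with constants that
depend on $d$. The drift in our lower bounds is of the bang-bang type familiar
from sharp density estimates \cite{QZ}. The use of $2f$ is suggested by the
formula for the square of a Girsanov density.

%==========================================================
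\section{Problem setup and a comparison solution}\label{sec:setup}

Let $B,\Sigma$ be $d\times d$ matrices and $w$ a Brownian motion. If $p$ is the
density of
$\dd x=(Bx+\Sigma f(x,\tau))\,\dd\tau+\sqrt2\,\Sigma\,\dd w$, then
$u=e^{\tau\operatorname{tr}B}p$ solves
\begin{equation}\label{eq:fp}
 \partial_\tau u+Bx\cdot\nabla u
 =\nabla\cdot(\Sigma\Sigma^\top\nabla u)-\nabla\cdot(\Sigma fu).
\end{equation}
Equation \eqref{eq:fp0} is the \emph{standard case} $B=0$, $\Sigma=I$. We work in
an open set $Q\subset\R^d\times(0,T_*)$. The field $f$ is Borel, satisfies
$|f|\le A$ with $A>0$, and is extended by zero outside $Q$. A \emph{solution} is a
continuous function that satisfies \eqref{eq:fp} in distributions. Statements
about a single ball need only local boundedness of $f$, since $Q$ may be shrunk.

Put
\[
 \Sigma_s:=e^{sB}\Sigma,\qquad G_s:=2\int_0^s\Sigma_t\Sigma_t^\top\dd t,\qquad
 M_s:=\Sigma_s^\top G_s^{-1/2}.
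\]
We assume Kalman's condition, that $G_s$ is invertible for $s>0$. Let $K\ge1$
satisfy
\begin{equation}\label{eq:K}
 2s\|M_s\|^2\le K,\qquad 2s\|M_s\|_F^2\ge d/K\qquad(0<s\le T_*),
\end{equation}
in the operator and Frobenius norms. \emph{Throughout, $c,C,c_i,C_i$ are positive
constants that depend only on $K$.}

The first inequality says that
$|\Sigma_s^\top v|^2\le Ks^{-1}\int_0^s|\Sigma_t^\top v|^2\dd t$ for all $v$. In
the standard case $K=1$. For $\Sigma=I$ one may take $K=e^{2T_*\|B\|}$. For the
kinetic equation, with noise and force acting on the velocity, $K=4$ works,
because $\Sigma_s$ is affine in $s$ and $\det G_s\propto s^{2d}$.

Some finite $K$ always exists. Each component of $t\mapsto\Sigma_{ts}^\top v$
solves the scalar linear ODE given by the characteristic polynomial of $sB$. For
solutions $\varphi$ of this ODE, the ratio $\varphi(1)^2/\int_0^1\varphi^2$ is
continuous in $s\in[0,T_*]$ and in the normalized initial data, hence bounded.
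Also $2s\|M_s\|_F^2=s(\log\det G_s)'$ is positive, and it tends to the order of
vanishing of $\det G_s$ as $s\to0$.

Since $G_s-G_t=e^{tB}G_{s-t}e^{tB^\top}$, condition \eqref{eq:K} gives
\begin{equation}\label{eq:incr}
 \Sigma_s^\top(G_s-G_t)^{-1}\Sigma_s=M_{s-t}M_{s-t}^\top\le\frac{K}{2(s-t)}\,I,
 \qquad 0\le t<s\le T_* .
\end{equation}

The next result is used only in Section~\ref{sec:walks}. It is proved in
Appendix~\ref{app}.

\begin{proposition}[Comparison solution]\label{prop:h}
For each $\tau_-\in[0,T_*)$, equation \eqref{eq:fp} has a positive solution $h$ on
$\R^d\times(\tau_-,T_*)$ with $|\log h(x,\tau)|\le C\Theta(\tau-\tau_-)$.
\end{proposition}

%==========================================================
\section{The source-free mean-value identity}\label{sec:identity}

\subsection{Heat balls}
Fix an anchor $z_0=(x_0,\tau_0)$ and use coordinates $(y,s)$ defined by
$(x,\tau)=(e^{-sB}(x_0+y),\tau_0-s)$. Functions keep their names in these
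coordinates. Write $D=\Sigma_s^\top\nabla_y$ and $\Delta_s=D\cdot D$. Equation
\eqref{eq:fp} becomes
\begin{equation}\label{eq:moving}
 \partial_su+\Delta_su=D\cdot(fu),
\end{equation}
and its adjoint operator is $L_f:=\partial_s-\Delta_s-f\cdot D$.

Let $\Phi_{t,s}$ be the density of $\mathcal N(0,G_s-G_t)$, and let
$\Phi(y,s)=\Phi_{0,s}(y)$, so that $L_0\Phi=0$. For a depth $T\le T_*$ set
$\theta=\Phi(0,T)$ and
\[
 q=\tfrac12y^\top G_s^{-1}y,\qquad
 \ell(s)=\tfrac12\log\frac{\det G_T}{\det G_s},\qquad
 \psi=\log\frac\Phi\theta=\ell-q,\qquad \Lambda=s|D\psi|^2 .
\]
The \emph{heat ball} is $\Ecal_T=\{\psi>0\}$, and its \emph{Watson kernel} is
$\kappa=\theta|D\psi|^2\mathbf 1_{\Ecal_T}$. In the standard case, with
$r^2=4\pi T$, these are the usual heat ball of radius $r$ and the kernel
$r^{-d}|y|^2/(4s^2)$. The ball is \emph{admissible} if its closure lies in $Q$.
From $-\ell'=\|M_s\|_F^2$ and \eqref{eq:K} we get
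\begin{equation}\label{eq:ell}
 \frac d{2K}\log\frac Ts\le\ell(s)\le\frac{Kd}2\log\frac Ts,
 \qquad\text{and so}\quad sq\le s\ell(s)\le KdT\ \text{ on }\Ecal_T .
\end{equation}

\subsection{Mean-value identities}
A \emph{profile} is a nondecreasing $\chi\in C^1(\R)$ that vanishes on
$(-\infty,0]$, is smooth on $[0,\infty)$, and satisfies
$|\chi'(p)|+|\chi''(p)|=O(e^{-p/2})$.

\begin{lemma}[Cutoff identity]\label{lem:cutoff}
Let $u$ be a solution, $\Ecal_T$ an admissible ball and $\chi$ a profile. Let
$\rho$ be a function on $\R^d\times(0,T)$ such that $\rho$ and the distributions
$D\rho$ and $L_0(\Phi\rho)$ are bounded on bounded sets away from $s=0$. Assume
that on $\Ecal_T$ the function $\sqrt s\,|D\rho|$ is bounded and $\rho\to1$
uniformly as $s\to0$. Put
\[
 k=\Phi\bigl[(\chi'+\chi'')(\psi)\,|D\psi|^2\rho
   +\chi'(\psi)\,D\psi\cdot(2D\rho+\rho f)\bigr].
\]
If $L_f(\Phi\rho)=0$ on $\Ecal_T$, then
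$\iint_{\Ecal_T}ku=\chi(\infty)u(z_0)$. If $L_f(\Phi\rho)\le0$ and $u\ge0$ on
$\Ecal_T$, then $\iint_{\Ecal_T}ku\le\chi(\infty)u(z_0)$.
\end{lemma}

\begin{proof}
Let $\Xi=\chi(\psi)\Phi\rho$. Since $L_0\psi=|D\psi|^2$, we have
$L_0[\chi(\psi)]=(\chi'-\chi'')(\psi)|D\psi|^2$. The product rule then gives
\[
 L_f\Xi=\chi(\psi)L_f(\Phi\rho)-k .
\]
The function $\Xi$ is supported in the closed ball and vanishes at $s=T$. Testing
\eqref{eq:moving} with it yields, for almost every $\epsilon>0$,
\begin{equation}\label{eq:green}
 \iint_{s>\epsilon}ku=\int(\Xi u)(y,\epsilon)\,\dd y
 +\iint_{s>\epsilon}u\,\chi(\psi)L_f(\Phi\rho).
\end{equation}
Both steps are justified by mollifying in $y$, first $\Phi\rho$ and then $\Xi$.
Mollification commutes with $D$ and $L_0$. It produces functions that are smooth
in $y$ and locally Lipschitz in $s$, and all terms converge boundedly almost
everywhere.

With $\xi\sim\mathcal N(0,I)$, the first term on the right of \eqref{eq:green} is
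\[
 \E\bigl[\chi(\ell(\epsilon)-|\xi|^2/2)\,(\rho u)(G_\epsilon^{1/2}\xi,\epsilon)\bigr],
\]
which tends to $\chi(\infty)u(z_0)$. On the ball $|D\psi|^2\le K\ell/s$, and the
slice at time $s$ has volume $O(e^{-\ell}\ell^{d/2})$. Hence
$\int|k|\,\dd y=O(s^{-1}e^{-\ell/2}(1+\ell)^{d/2+1})$, which is integrable in $s$
by \eqref{eq:ell}. Now let $\epsilon\to0$.
\end{proof}

\begin{proposition}[Drift factor]\label{prop:rho}
For every Borel field $f$ with $|f|\le A$ there is a function $\rho=\rho[f]$ on
$\R^d\times(0,T_*)$ with $L_f(\Phi\rho)=0$ and
\begin{equation}\label{eq:rho}
 |\rho-1|+\sqrt s\,|D\rho|\le\exp\bigl(CA\sqrt{s(d+q)}+CA^2s\bigr)-1 .
\end{equation}
\end{proposition}

We construct $\rho$ together with its sampler in Section~\ref{sec:chain}. When a
ball is fixed, $\rho$ always means $\rho[f\mathbf 1_{\Ecal_T}]$. It then depends
only on the drift inside the ball, and by \eqref{eq:ell} it satisfies the
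hypotheses of Lemma~\ref{lem:cutoff}.

\begin{theorem}[Source-free identity]\label{thm:identity}
Let $\nn=\psi\,D\psi/|D\psi|^2$ and $J=\nn\cdot(2D\rho+\rho f)$. For every
solution $u$ and every admissible ball,
\[
 u(z_0)=\iint_{\Ecal_T}(\rho+J)\,u\,\kappa\,\dd y\,\dd s .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cutoff} with $\chi(p)=1-(1+p)e^{-p}$ for $p\ge0$. Then
$\Phi(\chi'+\chi'')(\psi)=\theta$ and $\Phi\chi'(\psi)=\theta\psi$ on the ball.
Since $D\psi\ne0$ almost everywhere, $k=(\rho+J)\kappa$.
\end{proof}

%==========================================================
\section{Exact sampling on heat balls}\label{sec:sampling}

We first sample the point at which $u$ is evaluated, and then the points at which
$f$ is evaluated. Neither law depends on $f$ or on $A$.

\subsection{The Beta--Gamma family}
Write $y=\sqrt{2q}\,G_s^{1/2}\omega$ with $|\omega|=1$, and let $\dd\omega$ be the
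uniform probability on the sphere.

\begin{theorem}[Exact factorization]\label{thm:family}
The kernel $\kappa$ is a probability density. For $a>-d/2$, $b>-1$ and
$\lambda>0$, consider the probability density proportional to
$q^{a-1}\psi^be^{(1-\lambda)\ell}\kappa$. Under it, $q$ and $\psi$ are independent
Gamma variables with shapes $d/2+a$ and $b+1$ and common rate $\lambda$. The time
$s$ is determined by $\ell(s)=q+\psi$. Given $(q,\psi)$, the direction has law
$d\,|M_s\omega|^2\|M_s\|_F^{-2}\dd\omega$.
\end{theorem}

\begin{proof}
We have $\dd y=(2\pi)^{d/2}(\det G_s)^{1/2}q^{d/2-1}\dd q\,\dd\omega/\Gamma(d/2)$
and $\theta(2\pi)^{d/2}(\det G_s)^{1/2}=e^{-\ell}$. Moreover
$|D\psi|^2=2q|M_s\omega|^2$ and $|\dd\ell|=\|M_s\|_F^2\dd s$. Since $\ell$ maps
$(0,T)$ bijectively onto $(0,\infty)$,
\[
 \kappa\,\dd y\,\dd s=\frac{q^{d/2}e^{-q}}{\Gamma(d/2+1)}\,\dd q\cdot
 e^{-\psi}\dd\psi\cdot\frac{d\,|M_s\omega|^2}{\|M_s\|_F^2}\,\dd\omega,
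 \qquad q,\psi>0 .
\]
Multiply by $q^{a-1}\psi^be^{(1-\lambda)(q+\psi)}$.
\end{proof}

In the standard case $\omega$ is uniform, and $q/\ell$ and $2\ell/d$ are the Beta
and Gamma variables of \cite[Theorem~4.1]{BDLJ}. In general $\omega$ is also
sampled without rejection. Pick a row of $M_s$ with probability proportional to
its squared length. In a standard Gaussian vector, replace the component along
this row by a $\chi_3$ variable with a random sign, and normalize. Finding $s$
requires inverting a monotone scalar function, which is explicit in the standard
and kinetic cases.

From now on $Z=(y,s)$ has density $\kappa$. Thus $q\sim\mathrm{Gamma}(d/2+1)$ and
$\psi\sim\mathrm{Exp}(1)$. By \eqref{eq:K},
$\E[\Lambda^{-1}\mid q,\psi]=d/(2qs\|M_s\|_F^2)\le K/q$, and therefore
\begin{equation}\label{eq:invmoment}
 \E[\psi^2/\Lambda]\le4K/d .
\end{equation}

\subsection{A Dirichlet chain for the drift}\label{sec:chain}
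Fix $(y,s)$ and $n\ge1$. Draw
$(\delta_0,\dots,\delta_n)\sim\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ and put
\[
 t_i=s(\delta_i+\dots+\delta_n)^2,\qquad s=t_0>t_1>\dots>t_n>t_{n+1}=0 .
\]
Starting from $X_0=y$, draw the Gaussian bridge
\[
 X_{i+1}\sim\mathcal N\bigl(G_{t_{i+1}}G_{t_i}^{-1}X_i,\
 G_{t_{i+1}}-G_{t_{i+1}}G_{t_i}^{-1}G_{t_{i+1}}\bigr),
\]
which ends at $X_{n+1}=0$. Define
\begin{align*}
 H_i&=-\Sigma_{t_i}^\top(G_{t_i}-G_{t_{i+1}})^{-1}(X_i-X_{i+1}),\qquad 0\le i\le n,\\
 P_n&=\frac{\pi^{(n+1)/2}\sqrt{\delta_0}}{\Gamma(\frac{n+1}2)}
   \prod_{i=1}^n2\sqrt{st_i\delta_i}\;f(X_i,t_i)\cdot H_i ,
\end{align*}
and $\widetilde H_0=H_0-D\psi(y,s)$.

\begin{lemma}[Moments of the chain]\label{lem:chain}
For fixed $(y,s)$ and every unit vector $v$,
\begin{equation}\label{eq:beta}
 \|P_n\|_{L^2}+\sqrt s\,\|P_n\,v\cdot\widetilde H_0\|_{L^2}\le
 \beta_n:=\Bigl(\frac{CA\sqrt{s(d+q+n)}}n\Bigr)^n .
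\end{equation}
This remains true if a different field bounded by $A$ is used at each node.
Moreover, $\sum_{n\ge1}2^n\beta_n$ is bounded by the right side of \eqref{eq:rho}.
\end{lemma}

\begin{proof}
Condition on the times. With $\vartheta_i=\sqrt{t_i/s}\le1$,
\begin{equation}\label{eq:gap}
 t_i-t_{i+1}=s\delta_i(\vartheta_i+\vartheta_{i+1})\ge t_i\delta_i .
\end{equation}
Let $\zeta_i=G_{t_i}^{-1/2}X_i$. Given $X_0,\dots,X_i$, the vector $H_i$ is
Gaussian with mean $-M_{t_i}\zeta_i$. By \eqref{eq:incr} and \eqref{eq:gap}, its
covariance satisfies
\[
 \Sigma_{t_i}^\top\bigl[(G_{t_i}-G_{t_{i+1}})^{-1}-G_{t_i}^{-1}\bigr]\Sigma_{t_i}
 \le\frac K{2t_i\delta_i}I .
\]
Put $\widetilde H_i=H_i+M_{t_i}\zeta_i$, which agrees with the definition for
$i=0$. Then
$g_i=A^{-1}\sqrt{2t_i\delta_i/K}\,f(X_i,t_i)\cdot\widetilde H_i$ is conditionally
a centred normal variable with variance at most one. By \eqref{eq:K},
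\[
 2\sqrt{st_i\delta_i}\,|f(X_i,t_i)\cdot H_i|
 \le A\sqrt{2Ks}\,\bigl(\sqrt{\delta_i}\,|\zeta_i|+|g_i|\bigr).
\]
The arithmetic--geometric mean and Cauchy--Schwarz inequalities give
\[
 \prod_{i=1}^n\bigl(\sqrt{\delta_i}\,|\zeta_i|+|g_i|\bigr)\le n^{-n/2}R^n,\qquad
 R=\Bigl(\sum_{i=1}^n\delta_i|\zeta_i|^2\Bigr)^{1/2}
  +\Bigl(\sum_{i=1}^ng_i^2\Bigr)^{1/2}.
\]
A standard Gaussian vector $\xi$ in $\R^j$ has $\E|\xi|^{4n}\le(j+4n)^{2n}$. Each
$\zeta_i$ is Gaussian with covariance at most $I$ and mean
$G_{t_i}^{1/2}G_s^{-1}y$, whose length is at most $\sqrt{2q}$. As
$\sum\delta_i\le1$, Minkowski's inequality bounds the $L^{4n}$ norm of the first
term of $R$ by $\sqrt{2q}+\sqrt{d+4n}$. By successive conditioning, all mixed
moments of the $g_i^2$ are at most those for independent standard normals. So the
second term has $L^{4n}$ norm at most $\sqrt{5n}$, and
$\|R\|_{L^{4n}}\le6\sqrt{d+q+n}$.

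Since $\Gamma(\frac{n+1}2)\ge c^nn^{n/2}$, we obtain, given the times,
\[
 \|P_n\|_{L^4}\le\sqrt{\delta_0}\,\Bigl(\frac{CA\sqrt{s(d+q+n)}}n\Bigr)^n,\qquad
 \|v\cdot\widetilde H_0\|_{L^4}\le\frac C{\sqrt{s\delta_0}} .
\]
H\"older's inequality proves \eqref{eq:beta}. The argument used only the bound $A$
at each node.

Finally, $n^n\ge n!$ gives
\[
 2^n\beta_n\le\frac{(CA\sqrt{s(d+q)})^n}{n!}+\frac{(CA\sqrt s)^n}{\sqrt{n!}} .
\]
The last assertion follows from
$\sum_{n\ge1}x^n/\sqrt{n!}\le\sqrt2\,xe^{x^2}$ and $xe^{x'}\le e^{x+x'}-1$, valid
for $x,x'\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
Let $\Psi_0=\Phi$ and
$\Psi_n(\cdot,s)=\int_0^s\Phi_{t,s}*(f\cdot D\Psi_{n-1})(\cdot,t)\,\dd t$. By
\eqref{eq:incr},
\begin{equation}\label{eq:L1}
 \|\Sigma_s^\top\nabla\Phi_{t,s}\|_{L^1}\le\sqrt{Kd/(2(s-t))}.
\end{equation}
By induction, $\Psi_n$ and $D\Psi_n$ are integrable, $D$ may be taken under the
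integral, and $L_0\Psi_n=f\cdot D\Psi_{n-1}$ in distributions.

Expand the recursion into an integral over $n$ times and $n$ points. The bridge
has density $\Phi(y,s)^{-1}\prod_{i=0}^n\Phi_{t_{i+1},t_i}(X_i-X_{i+1})$, and
$H_i=\Sigma_{t_i}^\top\nabla\log\Phi_{t_{i+1},t_i}(X_i-X_{i+1})$. Since
$\dd t_i=2\sqrt{st_i}\,\dd\vartheta_i$, the coefficient of
$\prod_i f(X_i,t_i)\cdot H_i$ in $P_n$ is the reciprocal of the density of
$(t_1,\dots,t_n)$. Hence $\Psi_n=\Phi\,\E P_n$ and $D\Psi_n=\Phi\,\E[P_nH_0]$. By
Lemma~\ref{lem:chain}, the series
\begin{equation}\label{eq:series}
 \rho:=\Phi^{-1}\sum_{n\ge0}\Psi_n=1+\sum_{n\ge1}\E P_n,\qquad
 D\rho=\sum_{n\ge1}\E[P_n\widetilde H_0]
\end{equation}
converge locally uniformly and satisfy \eqref{eq:rho}. Summing the equations for
the $\Psi_n$ gives $L_f(\Phi\rho)=0$.
\end{proof}

%==========================================================
\section{Estimators and error analysis}\label{sec:error}

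\subsection{The weight}
One sample is produced as follows.
\begin{enumerate}\itemsep0pt
\item Draw $Z$ from $\kappa$, using Theorem~\ref{thm:family}.
\item Draw $N\ge1$ independently, with $\mathbb P(N=n)=2^{-n}$.
\item Draw the chain of order $N$ from $Z$, and form $P_N$ with the field
$f\mathbf 1_{\Ecal_T}$.
\item Return $Z$ and
\begin{equation}\label{eq:W}
 W=1+\nn\cdot f(Z)+2^NP_N\bigl[1+\nn\cdot\bigl(f(Z)+2\widetilde H_0\bigr)\bigr].
\end{equation}
\end{enumerate}
The drift is evaluated at no more than $N+1$ points, all in $\Ecal_T$, and
$\E(N+1)=3$.

\begin{theorem}[Unbiasedness and variance]\label{thm:main}
For every admissible ball and every solution $u$,
\[
 u(z_0)=\E[W\,u(Z)],\qquad \|W-1\|_{L^2}\le e^{C\Theta(T)}-1 .
\]
More precisely, $\E[W\mid Z]=\rho+J$ and
\begin{equation}\label{eq:condvar}
 \E[(W-1)^2\mid Z]\le\bigl(e^{C\Theta(T)}-1\bigr)^2(1+\psi^2/\Lambda).
\end{equation}
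\end{theorem}

\begin{proof}
Condition on $Z$. By Lemma~\ref{lem:chain} and \eqref{eq:ell}, both $2^NP_N$ and
$\sqrt s\,2^NP_N\,v\cdot\widetilde H_0$ have $L^2$ norm at most
$(\sum_n2^n\beta_n^2)^{1/2}\le\varepsilon:=e^{C\Theta(T)}-1$. Take $v$ parallel to
$\nn$, and note that $|\nn|=\psi\sqrt{s/\Lambda}$. This gives
\[
 \E[(W-1)^2\mid Z]^{1/2}\le\varepsilon
 +\psi\Lambda^{-1/2}\bigl(A\sqrt T(1+\varepsilon)+2\varepsilon\bigr),
\]
which is \eqref{eq:condvar} after enlarging $C$. The $L^2$ bound follows from
\eqref{eq:invmoment}. Formula \eqref{eq:series} gives $\E[W\mid Z]=\rho+J$, and
Theorem~\ref{thm:identity} completes the proof.
\end{proof}

The weight is a polynomial in values of the form $f(e^{-tB}(x_0+X),\tau_0-t)$.
Neither its coefficients nor the nodes $(X,t)$ depend on $x_0$. It can therefore
be differentiated with respect to the anchor.

\begin{corollary}[Log-density and score]\label{cor:score}
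If $u>0$, then $\log u(z_0)=\log\E[Wu(Z)]$. If in addition $f$ and $u$ have
continuous spatial gradients in $Q$, then
\[
 \nabla\log u(z_0)=
 \frac{\E\bigl[\bigl(\nabla_{x_0}W+We^{-sB^\top}\nabla\log u(Z)\bigr)u(Z)\bigr]}
      {\E[Wu(Z)]},
\]
and both integrands have finite variance.
\end{corollary}

\begin{proof}
Take difference quotients in $x_0$ in Theorem~\ref{thm:main}. The quotient of $W$
telescopes into $O(N)$ terms of the form appearing in \eqref{eq:W}. In each, one
value of $f$ is replaced by a bounded difference quotient. By
Lemma~\ref{lem:chain}, with a larger $A$, these quotients are bounded in $L^2$.
They converge almost surely, so the limit passes under the expectation.
\end{proof}

\subsection{Optimality}

\begin{proposition}[Lower bound for one ball]\label{prop:lower}
In the standard case let $f=-A(x-x_0)/|x-x_0|$ and $u=e^{-A|x-x_0|}$. If
$A^2T\le d$, then every random variable $W'$ with $u(z_0)=\E[W'u(Z)]$ satisfies
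$\E W'^2\ge e^{c\Theta(T)}$.
\end{proposition}

\begin{proof}
Since $\nabla u=fu$, the function $u$ is a solution. By Cauchy--Schwarz,
$\E W'^2\ge1/\E u(Z)^2$. The event $\{d/4\le q\le d,\ \psi\le d\}$ fails with
probability at most $p=e^{-cd}$. This follows from Chernoff's bound for large $d$,
and from the positive probability of the event for each remaining $d$. On the
event, $|y|^2=4Tqe^{-2(q+\psi)/d}\ge e^{-4}dT$. With $\alpha=A\sqrt{dT}\le d$ we get
\[
 \log\E u(Z)^2\le\log\bigl(p+(1-p)\exp(-2e^{-2}\alpha)\bigr).
\]
The right side is convex in $\alpha$, vanishes at $0$, and is at most $-cd$ at
$\alpha=d$, for a smaller $c$. Hence it is at most $-c\alpha$. Finally
$\Theta(T)\le2\alpha$.
\end{proof}

\begin{remark}[Comparison with the source form]
In the standard case, the source integral of \cite{BDLJ} has kernel
$\theta(e^\psi-1-\psi)$. Integrating by parts and dividing by $\kappa$ turns their
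density identity into a weighted Watson mean, with weight
$1+(e^\psi-1)f\cdot\nabla\psi/|\nabla\psi|^2$. For constant $f\ne0$ this weight has
variance
\[
 d^{-1}|f|^2T\,\E\bigl[(e^\psi-1)^2q^{-1}e^{-2(q+\psi)/d}\bigr],
\]
which is infinite for every $d\ge2$. So Theorem~\ref{thm:main} is not a
reweighting of that identity. The estimator of \cite{BDLJ} samples the source from
a second law and is not subject to Proposition~\ref{prop:lower}. It may be
preferable for a single evaluation when $u$ is already known on the ball.
\end{remark}

%==========================================================
\section{Heat-ball walks}\label{sec:walks}

\subsection{A uniform second-moment theorem}
Fix $m\ge1$ and $Z_0=z_0\in Q$. At $Z_k=(x_k,\tau_k)$, choose an admissible depth
$T_k$ as any measurable function of the past. Draw $Z_{k+1}$ from the Watson
kernel of this ball. Let $W_{k+1}$ be the average of $m$ copies of \eqref{eq:W}
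that are conditionally independent given $Z_{k+1}$ and the past. Put
$\Pi_k=W_1\cdots W_k$.

\begin{theorem}[Stability of the walk]\label{thm:walk}
There are $c_0,C>0$ with the following property. If $A\sqrt{dT_k}\le c_0$ for all
$k$, then every almost surely finite stopping time $\nu$ satisfies
\[
 \E\,\Pi_\nu^2\le\exp\bigl(C\Theta(\tau_0)+CdA^2\tau_0/m\bigr).
\]
Moreover, $u(z_0)=\E[\Pi_\nu u(Z_\nu)]$ for every bounded solution $u$ in $Q$.
\end{theorem}

The proof rests on two lemmas about a single step. In both,
$\alpha=A\sqrt{dT}\le1$. Then \eqref{eq:rho} and \eqref{eq:condvar} give
\begin{equation}\label{eq:small}
 |\rho-1|+\sqrt s\,|2D\rho+\rho f|\le C\alpha,\qquad
 \E[(W-1)^2\mid Z]\le C\alpha^2(1+\psi^2/\Lambda)
\end{equation}
on the ball. All error terms will be dominated by
\[
 \Omega:=e^{\psi/2}(1+d/\Lambda)(1+q/d).
\]

\begin{lemma}[A dimension-free weak Harnack inequality]\label{lem:harnack}
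There are $c_0,c_1>0$ such that the following holds for $\alpha\le c_0$. Let $h>0$
solve \eqref{eq:fp} with $2f$ in place of $f$ near the closed ball, and suppose
$\sup_{\Ecal_T}h\le e^{c_1d}h(z_0)$. Then $\E[\Omega\,h(Z)]\le Ch(z_0)$.
\end{lemma}

\begin{proof}
Put $F(\omega)=\sqrt{2s}\,|M_s\omega|$, so that $\Lambda=qF^2$, and let
\[
 \mathcal G=\{d/4\le q\le d,\ F^2\ge1/(4K)\}.
\]
On $\mathcal G$ we have $\Lambda\ge d/(16K)$ and $\Omega\le Ce^{\psi/2}$. We claim
that, for some $c_1$,
\begin{equation}\label{eq:bad}
 \E[\Omega;\mathcal G^c]\le Ce^{-c_1d}.
\end{equation}
By \eqref{eq:K}, $F$ is bounded by $\sqrt K$, is $\sqrt K$-Lipschitz, and has
$\int F^2\dd\omega\ge1/K$. The conditional density of $\omega$ is thus at most
$KF^2$, and its product with $1+d/\Lambda$ is at most $K^2(1+d/q)$. L\'evy's
inequality \cite{Ledoux} says that a nonnegative $L$-Lipschitz function on the
sphere differs from its $L^2$ norm by more than $t$ on a set of measure at most
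$Ce^{-cdt^2/L^2}$. So $\{F^2<1/(4K)\}$ has uniform measure at most $Ce^{-cd}$, for
every $s$. Next, $(1+d/q)(1+q/d)$ times the density of $q$ is a combination, with
coefficients at most $2$, of the Gamma densities of shapes $d/2$, $d/2+1$ and
$d/2+2$. Each has mass at most $Ce^{-cd}$ outside $[d/4,d]$. Since
$\E e^{\psi/2}=2$, this proves \eqref{eq:bad}. In particular
$\E[\Omega h;\mathcal G^c]\le Ch(z_0)$.

Now apply Lemma~\ref{lem:cutoff} to $h$, with the drift $2f$, its own drift factor,
and the profile $\chi(p)=2(1-e^{-p/2})^2$. Here $\chi'+\chi''=e^{-p/2}$ and
$0\le\chi'\le2e^{-p/2}$. By \eqref{eq:small} for $2f$,
\[
 \E[(k/\kappa)\,h(Z)]=2h(z_0),\qquad
 |e^{-\psi/2}k/\kappa-1|\le C\alpha(1+\Lambda^{-1/2}).
\]
For small $c_0$ this gives $k/\kappa\ge\frac12e^{\psi/2}$ on $\mathcal G$, and
$|k/\kappa|\le C\Omega$ everywhere. Therefore
\[
 \tfrac12\E[e^{\psi/2}h;\mathcal G]\le2h(z_0)+C\,\E[\Omega h;\mathcal G^c]
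 \le Ch(z_0).
\]
Adding the contributions of $\mathcal G$ and $\mathcal G^c$ proves the lemma.
\end{proof}

\begin{lemma}[Energy inequality for one step]\label{lem:energy}
Let $W^{(m)}$ be the averaged weight. Under the hypotheses of
Lemma~\ref{lem:harnack}, with $c_0$ decreased if necessary,
\[
 \E\bigl[e^{-\gamma s}(W^{(m)})^2h(Z)\bigr]\le h(z_0),\qquad
 \gamma=C(1+d/m)A^2 .
\]
\end{lemma}

\begin{proof}
Put $\gamma_0=(1+d/m)A^2$, $V=\E[(W^{(m)})^2\mid Z]$ and $\mathcal M=\E[Vh(Z)]$.

\emph{Step 1 (the square of the drift factor).} On the ball, $L_f(\Phi\rho)=0$
reads
\[
 \partial_s\rho-\Delta_s\rho-2D\psi\cdot D\rho=f\cdot(D\rho+\rho D\psi).
\]
The chain rule, justified by mollification as in Lemma~\ref{lem:cutoff}, gives
\[
 \Phi^{-1}L_{2f}(\Phi\rho^2)=-2|D\rho|^2-2\rho f\cdot D\rho\le\tfrac12A^2\rho^2 .
\]
The singular terms $\rho^2f\cdot D\psi$ have cancelled. Thus the inequality in
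Lemma~\ref{lem:cutoff} applies to $h$, with the drift $2f$ and the factor
$e^{-A^2s/2}\rho^2$. With the profile of Theorem~\ref{thm:identity} it says
\begin{equation}\label{eq:energy}
 \E\bigl[e^{-A^2s/2}(\rho^2+2\rho J)\,h(Z)\bigr]\le h(z_0).
\end{equation}

\emph{Step 2 (the remaining terms).} By \eqref{eq:small},
\[
 V-(\rho^2+2\rho J)=J^2+\frac1m\operatorname{Var}(W\mid Z)
 \le CA^2T\,\frac{d\psi^2}\Lambda+\frac{CdA^2T}m\Bigl(1+\frac{\psi^2}\Lambda\Bigr)
 \le C\gamma_0T\,\Omega .
\]
Together with \eqref{eq:energy} and Lemma~\ref{lem:harnack}, this gives
$e^{-A^2T/2}\mathcal M\le(1+C\gamma_0T)h(z_0)$. Hence
$\mathcal M\le e^{C_2\gamma_0T}h(z_0)$.

\emph{Step 3 (from the depth $T$ to the elapsed time $s$).} We may assume
$\mathcal M>h(z_0)$, since otherwise the lemma holds. Let $\widetilde\E$ be the
expectation tilted by $Vh/\mathcal M$. We have $V\le C(1+\psi^2/\Lambda)$, and
$\log(T/s)\le2K(q+\psi)/d$ by \eqref{eq:ell}. So $V\log(T/s)\le C\Omega$, and
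Lemma~\ref{lem:harnack} yields $\widetilde\E\log(T/s)\le C$. By Jensen's
inequality, $\widetilde\E s\ge c_2T$.

Take $\gamma=2C_2\gamma_0/c_2$. Since $\gamma_0T\le2c_0^2$, decreasing $c_0$
ensures $\gamma T\le1$ without changing $c_2$ or $C_2$. Then
$e^{-\gamma s}\le1-\gamma s/2$, and
\[
 \E[e^{-\gamma s}Vh]\le\mathcal M\,(1-c_2\gamma T/2)
 \le\mathcal Me^{-C_2\gamma_0T}\le h(z_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Proposition~\ref{prop:h}, applied to $2f$, gives solutions with
$|\log h|\le C_3\Theta(\tau-\tau_-)$. Put $L=c_3d/A^2$, with $c_3$ so small that
$2C_3\Theta(2L)\le c_1d$. We may assume $c_0^2\le c_3$, so that $T_k\le L$. Let
$t_*=\min(2L,\tau_0)$.

For $j\ge0$ let $\nu_j$ be the first $k$ with $\tau_k\le\tau_0-jL$. Let $h_j$ be
the comparison solution started at $\tau_-=\max(0,\tau_0-(j+2)L)$. If
$\nu_j\le k<\nu_{j+1}$, the closed ball at $Z_k$ lies in
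$\{0<\tau-\tau_-\le t_*\}$. There $|\log h_j|\le C_3\Theta(t_*)\le c_1d/2$, so
Lemma~\ref{lem:energy} applies. Consequently $e^{\gamma\tau_k}\Pi_k^2h_j(Z_k)$ is
a nonnegative supermartingale between $\nu_j$ and $\nu_{j+1}$.

By optional stopping, the mean of $e^{\gamma\tau_k}\Pi_k^2$ grows by a factor of
at most $e^{2C_3\Theta(t_*)}$ from $k=\nu\wedge\nu_j$ to $k=\nu\wedge\nu_{j+1}$.
All $\tau_k$ are positive, so $\nu_j=\infty$ for $j=\lceil\tau_0/L\rceil$. Hence
\[
 \log\E\,\Pi_\nu^2\le\gamma\tau_0+2C_3\lceil\tau_0/L\rceil\,\Theta(t_*).
\]
If $\tau_0\le L$, the last term is $2C_3\Theta(\tau_0)$. Otherwise it is at most
$2c_1d\tau_0/L=CA^2\tau_0$. This proves the moment bound. Finally, by
Theorem~\ref{thm:main}, $\Pi_ku(Z_k)$ is a martingale. It is bounded in $L^2$, so
optional stopping gives the identity.
\end{proof}

\begin{proposition}[Lower bound for walks]\label{prop:lowerwalk}
In the standard case take $Q=\R^d\times(0,T_*)$, with $f$ and $u$ as in
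Proposition~\ref{prop:lower}. Suppose $16A^2\tau_0\le d$, and let $\nu$ be a finite
stopping time with $\tau_\nu\le\tau_0/32$. Then every random variable $\Pi$ with
$u(z_0)=\E[\Pi u(Z_\nu)]$ satisfies $\E\Pi^2\ge\exp(\frac12A\sqrt{d\tau_0})$.
\end{proposition}

\begin{proof}
The function $\phi(x,\tau)=\E\exp(-2A|x-x_0+\sqrt{2\tau}\,\xi|)$ is bounded and
caloric, so $\E\phi(Z_\nu)=\phi(z_0)$. By Jensen's inequality,
$\phi\ge u^2e^{-2A\sqrt{2d\tau}}$. Gaussian concentration \cite{Ledoux} gives
\begin{equation}\label{eq:gauss}
 \E e^{\lambda|\xi|}\le e^{\lambda\E|\xi|+\lambda^2/2}\quad(\lambda\in\R),
 \qquad \sqrt{d/2}\le\E|\xi|\le\sqrt d .
\end{equation}
Thus $\phi(z_0)\le\exp(-2A\sqrt{d\tau_0}+4A^2\tau_0)\le\exp(-A\sqrt{d\tau_0})$. It
follows that $\E u(Z_\nu)^2\le\exp(-\frac12A\sqrt{d\tau_0})$. Apply
Cauchy--Schwarz.
\end{proof}

\subsection{Evaluation from initial and boundary data}
Consider the standard case on $Q=\mathcal O\times(0,T_*)$, where
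$\mathcal O\subsetneq\R^d$ is open, and let
$\varrho(x)=\operatorname{dist}(x,\partial\mathcal O)$. A ball of depth $T$ has
spatial radius $\sqrt{2dT/e}$. So the depths
\[
 T_k=\min\bigl\{c_0^2/(dA^2),\ \varrho(x_k)^2/d,\ \tau_k/2\bigr\}
\]
are admissible. Let $\nu$ be the first time the walk enters the shell
$\{\min(\varrho,\sqrt\tau)\le\varepsilon\}$, and assume that $z_0$ lies outside
it. Let $u$ be a bounded solution, and let $g$ be a Borel function with
$|g-u|\le\eta$ on the shell. For example, $g$ may be the nearest initial or
boundary value of a uniformly continuous $u$.

\begin{corollary}[Complexity]\label{cor:solver}
Take $m=\lceil A\sqrt{d\tau_0}\,\rceil$. The average $\widehat u$ of $n$
independent copies of $\Pi_\nu g(Z_\nu)$ satisfies
\[
 \E(\widehat u-u(z_0))^2\le e^{C\Theta(\tau_0)}\bigl(\eta^2+\|g\|_\infty^2/n\bigr).
\]
One walk uses on average at most $3m\,\E\nu$ drift values, and
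$\E\nu\le Cd\tau_0(A^2+\varepsilon^{-2})$. If $\mathcal O$ is convex, then
\[
 \E\nu\le C\Bigl(dA^2\tau_0+d\log\frac{2\varrho(x_0)}\varepsilon
 +\log\frac{2\tau_0}{\varepsilon^2}\Bigr).
\]
\end{corollary}

\begin{proof}
In one step $s=Te^{-2(q+\psi)/d}$, so $\E s\ge e^{-5}T$ by Jensen's inequality.
The total elapsed time is less than $\tau_0$, and
$T_k\ge c/(d(A^2+\varepsilon^{-2}))$ for $k<\nu$. This gives the first bound on
$\E\nu$. The error bound then follows from Theorem~\ref{thm:walk} and
Cauchy--Schwarz.

If $\mathcal O$ is convex, a supporting hyperplane gives
$\varrho(x_k+y)\le\varrho(x_k)+v\cdot y$ for a unit vector $v$. Watson's formula
gives $\E y=0$ and $\E(v\cdot y)^2=2\E s$. Use $\log(1+x)\le x-x^2/4$ on $(-1,1]$.
In each step, the function $d\log\varrho+\log\tau+dA^2\tau$ then decreases in
conditional mean by at least
\[
 cT_k\bigl(d/\varrho(x_k)^2+1/\tau_k+dA^2\bigr)\ge c .
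\]
Up to and including time $\nu$ we have $\varrho\ge(1-\sqrt{2/e})\varepsilon$ and
$\tau\ge\varepsilon^2/2$. Optional stopping gives the second bound.
\end{proof}

%==========================================================
\section{Conclusion}

The drift of a Fokker--Planck equation can be moved from a source integral into a
weight on the Watson mean. This requires no derivative of the drift or of the
solution, and it keeps the exact Beta--Gamma sampler. The identity can be iterated
in any domain, with a second moment that does not deteriorate as the radii shrink.
For fixed $A$ and $\tau_0$ the logarithm of that moment is $O(\sqrt d)$, and no
weights attached to the same points have a smaller order in the worst case.

Some limits remain. The lower bounds do not cover sampling laws adapted to $f$.
The walk theorem needs the nonlinear part of the drift to be bounded on the
domain. The formulas for the log-density and the score are nonlinear functions of
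expectations, so their plug-in estimators are consistent but biased.
State-dependent diffusion matrices are not treated.

%==========================================================
\appendix
\section{Proof of Proposition~\ref{prop:h}}\label{app}

For $z=(x,\tau)$ put $t=\tau-\tau_-$. In coordinates anchored at $z$, Duhamel's
formula for \eqref{eq:fp} with initial value $1$ is
\begin{equation}\label{eq:duhamel}
 h(z)=1+\int_0^t\!\!\int_{\R^d}D\Phi\cdot f\,h\,\dd y\,\dd s .
\end{equation}

\emph{Step 1 (existence and upper bound).} By \eqref{eq:L1}, the $n$th power of
the integral operator has norm at most $(CA\sqrt{dT_*})^n/\Gamma(1+n/2)$ on
bounded functions. So \eqref{eq:duhamel} has a unique bounded solution $h_f$,
given by the Neumann series. In the original variables the kernel depends
continuously on $z$ in $L^1$. Hence $h_f$ is continuous, and it is a solution of
\eqref{eq:fp}.

In coordinates anchored at $z$, the Gaussian kernel anchored at a point $(y',t')$
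is $\Phi_{t',s}(y-y')$. The $n$th term of the series is therefore
$\int\Psi_n(y,t)\,\dd y$, and $h_f(z)=\int(\Phi\,\rho[f])(y,t)\,\dd y$. Under
$\Phi(\cdot,t)$ the variable $2q$ has the law of $|\xi|^2$. So \eqref{eq:rho} and
\eqref{eq:gauss} give $|h_f(z)|\le e^{C\Theta(t)}$.

\emph{Step 2 (lower bound for smooth drift).} Let $f$ be smooth with compact
support, and let $\dd Y_s=-BY_s\,\dd s+\sqrt2\,\Sigma\,\dd w_s$ with $Y_0=x$. The
Feynman--Kac formula provides a bounded classical solution of \eqref{eq:duhamel},
which must be $h_f$. By Girsanov's theorem it takes the form
\[
 h_{\pm f}(z)=\E\exp\Bigl(\mp\mathcal I-\frac14\int_0^t|f|^2\dd s\Bigr),\qquad
 \mathcal I=\int_0^t\nabla\cdot(\Sigma f)\,\dd s+\frac1{\sqrt2}\int_0^tf\cdot\dd w_s,
\]
with the integrands evaluated at $(Y_s,\tau-s)$. Both values are positive, and
Cauchy--Schwarz gives $h_fh_{-f}\ge e^{-A^2t/2}$. Step~1 for $-f$ now yields
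$h_f(z)\ge e^{-C\Theta(t)}$.

\emph{Step 3 (measurable drift).} Choose smooth compactly supported $f_j$ with
$|f_j|\le A$ and $f_j\to f$ almost everywhere. Each term of the Neumann series
converges by dominated convergence, and the bounds in Step~1 are summable
uniformly in $j$. So $h_{f_j}(z)\to h_f(z)$, and the lower bound passes to the
limit. \qed

\end{document}
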